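# One Iteration Is Best: Sharp Tail Thresholds for the Power Iteration in νSAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The νSAM method approximates the top singular pair of a stochastic gradient by $T$ warm-started power iterations. We determine the best $T$ when computation is free, for a large rank-one gradient observed in fresh i.i.d. noise at every step. Each additional iteration requires lighter tails: the critical tail index is exactly $8T/(2T+1)$, rising from $8/3$ for one iteration to $4$ for the exact SVD. Above this index, the alignment of the perturbation with the true gradient has an explicit universal limit. Below it, the alignment vanishes at every fixed signal strength, and we find the exponent at which the signal must grow to compensate. Whenever the noise has a finite moment of order above $8/3$, a single iteration warm-started on the shorter side of the matrix is optimal. It is the unique optimum unless every choice fails.

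## 1 Introduction

Sharpness-aware minimization (Foret et al., 2020) perturbs the weights in a direction that increases the loss. The νSAM method of Pethick et al. (2025) constrains this perturbation in the nuclear norm. The ideal perturbation of a layer is then $\rho uv^\top$, where $(u,v)$ is the top singular pair of its gradient. The implementation runs $T$ power iterations on the stochastic gradient, starting from the vector $u$ of the previous step.

One expects a larger $T$ to give a better perturbation. Yet Pethick et al. (2025, Table 10) find no consistent gain from $T=50$ over $T=1$, and suggest that the warm start may reduce variance. More iterations do improve the fit to the *stochastic* gradient. Their effect on the fit to the *true* gradient is less clear, so we ask:

*If power iterations were free, how many should νSAM use?*

In the spiked matrix model, the answer is one. Our contributions are as follows.

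- We prove that the critical tail index for $T$ iterations is $\alpha_T=8T/(2T+1)$. With lighter tails, the alignment reaches an explicit limit in $O(\log n)$ steps from any initialization. With heavier tails, one step destroys even a perfect warm start (Theorem 4.3).
- For tail index $\alpha<\alpha_T$, we show that the critical signal strength is $n^{2/\alpha-2/\alpha_T}$, in the sense of exponents. Each extra iteration then costs a polynomial factor (Theorem 4.5).
- We show that extra iterations also lose under light tails. One iteration on the shorter side dominates every other budget and orientation, at every signal strength and aspect ratio (Theorem 4.6).

Table 1: Each iteration narrows the class of noise that the method tolerates.

| Iterations $T$ | 1 | 2 | 3 | 50 | exact SVD |
|---|---|---|---|---|---|
| Critical tail index | $8/3$ | $16/5$ | $24/7$ | $400/101$ | $4$ |
| Critical signal at tail index 3 | constant | $n^{1/24}$ | $n^{1/12}$ | $n^{97/600}$ | $n^{1/6}$ |

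**Limitations** The true gradient is fixed and has rank one, and the noise entries are independent and symmetric. The results are asymptotic in the layer width, with $T$ fixed. They concern the inner maximization of νSAM and make no claim about test accuracy.

## 2 Related work

**Warm starts** PowerSGD (Vogels et al., 2019) reuses its singular vectors across steps. Its authors compare this with Oja's algorithm and suggest that it could improve the approximation. Recent spectral optimizers use the same device (Huang et al., 2026; Chen & Ma, 2026).

**Streaming PCA** Mitliagkas et al. (2013) and Hardt & Price (2014) give sufficient conditions for convergence of the power method when each multiplication has a small error. Exact high-dimensional limits are known for Oja-type updates (see Balzano et al., 2018). Here the error is comparable to the signal, and each noisy matrix is used $2T$ times. That reuse produces the exponent $\alpha_T$.

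**Spiked matrices** The top singular vectors of one spiked matrix undergo a phase transition (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). The latter work gives the Gaussian SVD benchmark that we use. Mondelli & Venkataramanan (2021) and Zhang (2026) study polynomial iterations that approach this estimator on a single matrix. Our optimality proof uses the deterministic limit of the spiked tridiagonal model (Bloemendal & Virág, 2013).

**Heavy tails** Heavy-tailed gradient noise has been reported for attention models (Zhang et al., 2020). Below tail index 4, the extreme singular values of a random matrix come from its largest entries (Auffinger et al., 2009). The SVD endpoint of Table 1 is this known phenomenon. Specially designed estimators can avoid it (Ding et al., 2020). To our knowledge, the thresholds for finite $T$ and the optimality of $T=1$ are new.

## 3 Algorithmic derivation

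Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be unit vectors, with $m/n\to c\in(0,\infty)$. The stochastic gradient at step $k$ is

$$G^k=\theta ab^\top+W^k,\qquad s:=\theta^2>0.$$

**Assumption 3.1.** *The entries of the matrices $\sqrt n\,W^k$ are independent copies of a variable $w$. Its law is symmetric, has no atoms, and has variance one and a finite moment of some order above two.*

Regard $\mathbb R^n$ and $\mathbb R^m$ as the two blocks of $\mathbb R^{n+m}$. Let $H_k=\begin{pmatrix}0&G^k\\(G^k)^\top&0\end{pmatrix}$ be the dilation of $G^k$. Without its numerical stabilizer, the power iteration of νSAM is

$$\boxed{v^k=\frac{H_k^{2T-1}u^{k-1}}{\|H_k^{2T-1}u^{k-1}\|},\qquad u^k=\frac{H_k^{2T}u^{k-1}}{\|H_k^{2T}u^{k-1}\|}.}\tag{1}$$

The unit vector $u^{-1}$ is arbitrary but independent of the noise. We write $T=\infty$ for the exact top singular pair of $G^k$. The *alignment*

$$Z^k=\langle a,u^k\rangle\langle b,v^k\rangle$$

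is the fraction of the optimal first-order increase of the true loss that $\rho u^k(v^k)^\top$ attains.

### 3.1 The one-step map

Let $\mu$ be the Marchenko–Pastur law, the limiting spectral distribution of $WW^\top$. Its moments are $\mu_0=1$, $\mu_1=c$, $\mu_2=c(c+1)$, and so on. Define

$$p=\frac cs,\quad K=1+p,\quad \lambda=(s+1)K,\quad \nu_0=1,\quad \nu_{j+1}=\lambda\nu_j-K\mu_j,\tag{2}$$

$$\ell_{2h}=\nu_h,\qquad \ell_{2h-1}=\frac{\theta\nu_h}{s+c},\qquad N_j(q)=q\nu_j+(1-q)\mu_j.$$

Put $a_j=a$ for even $j$ and $a_j=b$ for odd $j$. We write $X\approx X'$ if, for every $\varepsilon>0$, the probability that $\|X-X'\|>\varepsilon$ is polynomially small in $n$. Both $\approx$ and $o_P(1)$ are uniform over the deterministic unit vectors involved.

**Lemma 3.2.** *Suppose Assumption 3.1 holds. Let $u\in\mathbb R^n$ be a unit vector, $\zeta=\langle a,u\rangle$, and $1\le j\le 2T<\infty$.*

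*(i) We have*
$$|\langle a_j,H^ju\rangle|\le\ell_j|\zeta|+o_P(1)\,(1+\|H^ju\|),\qquad \|H^ju\|^2\ge N_j(\zeta^2)-o_P(1).$$

*(ii) If $\mathbb E|w|^\alpha<\infty$ for some $\alpha>\alpha_T:=8T/(2T+1)$, then*
$$\langle a_j,H^ju\rangle\approx\ell_j\zeta,\qquad \|H^ju\|^2\approx N_j(\zeta^2).$$

Under (ii), the squared overlap $q=\zeta^2$ follows the increasing, strictly concave map $\Phi(q)=q\nu_T^2/N_{2T}(q)$. Its largest fixed point and the corresponding alignment are

$$q_T=\frac{[\nu_T^2-\mu_{2T}]_+}{\nu_{2T}-\mu_{2T}},\qquad Q_T=\frac{\theta\,q_T\,\nu_T}{(s+c)\sqrt{N_{2T-1}(q_T)}}.\tag{3}$$

For comparison, the exact SVD under Gaussian noise attains (Benaych-Georges & Nadakuditi, 2012, Sec. 3.1)

$$Q_\infty=[s-p]_+/D,\qquad D:=\sqrt{(s+1)(s+c)}.$$

### 3.2 Implementation

Applying (1) to $G^\top$ stores the warm start on the other side of the matrix, at the same cost. By rescaling, the corresponding value is $Q_T'(s,c)=Q_T(s/c,1/c)$. Theorem 4.6 suggests transposing each layer so that $n\le m$.

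## 4 Convergence analysis

Assumption 3.1 holds throughout. Limits are in probability as $n\to\infty$, the step $k$ may depend on $n$, and $\alpha_\infty:=4$. We first show that no noise law does better than (3).

**Proposition 4.1.** *For $1\le T\le\infty$ and $k\to\infty$, we have $Z^k\le Q_T+o_P(1)$.*

The failure results use the following condition.

**Assumption 4.2.** *For some $\alpha\in(2,4)$, the quantity $x^\alpha\,\mathbb P(|w|>x)$ has a positive finite limit as $x\to\infty$. Moreover, $\sum_i a_i^4=O(1/n)$.*

Rescaled Student noise with a typical unit vector $a$ is an example.

**Theorem 4.3.** *Fix $\theta>0$.*

*(i) If $T<\infty$ and $\mathbb E|w|^\alpha<\infty$ for some $\alpha>\alpha_T$, there is a constant $C$ such that $Z^k\to Q_T$ whenever $k\ge C\log n$.*

*(ii) If $T\le\infty$ and Assumption 4.2 holds with $\alpha<\alpha_T$, then $Z^k\to0$ for every choice of $k\ge0$, even when $u^{-1}=a$.*

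*Remark 4.4.* The largest noise entry has order $n^{2/\alpha-1/2}$. A useful warm start puts weight of order $n^{-1/2}$ on its row, and the iteration multiplies that weight by the entry $2T$ times. The product diverges exactly when $\alpha<\alpha_T$. For $\alpha_T<\alpha<4$, the noise has diverging operator norm, yet the method has the same limit as under Gaussian noise.

**Theorem 4.5.** *Suppose Assumption 4.2 holds and $\theta=n^\beta$ with $\beta>0$. For $1\le T\le\infty$, put $\beta_T=2/\alpha-2/\alpha_T$.*

*(i) If $\beta>\beta_T$, there is a constant $C$ such that $Z^k\to1$ whenever $k\ge C\log n$.*

*(ii) If $\beta<\beta_T$, then $Z^kZ^{k+1}\to0$ for every choice of $k\ge0$. Thus the method cannot stay aligned for two consecutive steps.*

It remains to compare the budgets that the tails allow.

**Theorem 4.6.** *Let $c\ge1$ and $s_1=\sqrt{c^2+c}-c$. If $s>s_1$, then*

$$Q_1=\frac{s^2+2cs-c}{\sqrt{s(s+c)(s+2c)(s+2c+1)}}>\sup_{2\le T\le\infty}\max\{Q_T,Q_T'\},$$

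*and $Q_1>Q_1'$ if $c>1$. If $s\le s_1$, all these quantities vanish.*

*Remark 4.7.* Suppose $w$ has a finite moment of order above $8/3$. One iteration on the shorter side attains $Q_1$ by Theorem 4.3, and Proposition 4.1 bounds every competitor. It is therefore the unique best choice whenever any choice has positive limiting alignment. This conclusion does not need Assumption 4.2.

## 5 Numerical values

Table 2 evaluates the limiting formulas. Its fourth column shows that the orientation matters for the ranking: on the longer side, two iterations can have a lower threshold than one.

Table 2: Thresholds in $s$ for positive alignment, and alignments for a square layer.

| $T$ | Threshold, $c=1$ | Threshold, $c=4$ | Threshold, $c=4$, transposed | $Q_T$, $s=1$ | $Q_T$, $s=2$ |
|---|---|---|---|---|---|
| 1 | 0.414 | 0.472 | 1.236 | 0.408 | 0.639 |
| 2 | 0.498 | 0.740 | 1.195 | 0.357 | 0.609 |
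| $\infty$ | 1 | 2 | 2 | 0 | 0.500 |

## 6 Conclusion

In the spiked model, the cheapest configuration of νSAM gives the perturbation best aligned with the true gradient. Further iterations lower the alignment and require more moments of the noise. We leave open the exact limit at $\alpha=\alpha_T$, the monotonicity of $Q_T$ among budgets $T\ge2$ on the shorter side, and the effect of correlated noise.

# Appendix

## A Proofs for Section 3 (Algorithmic derivation)

We prove Lemma 3.2 in two regimes at once.

- **Fixed signal.** Set $\beta=0$. Obtain $W'$ from $W$ by zeroing the entries with $|w_{il}|>n^{1/4}$.
- **Growing signal.** When $\theta=n^\beta$, divide $G$ by $\theta$. The signal is then $ab^\top$, and $W$ has entries $n^{-\beta-1/2}w_{il}$. Set $W'=0$, $\ell_j=1$ and $N_j(q)=q$.

In both regimes we read the hypothesis of part (ii) as

$$\mathbb E|w|^\alpha<\infty\ \text{ for some }\alpha\in(2,4)\text{ with }\ \gamma:=\alpha(\beta+2/\alpha_T)-2>0.\tag{4}$$

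Note that $2/\alpha_T=\frac12+\frac1{4T}$. Let $Y,Y'$ be the dilations of $W,W'$, and put $H'=H-Y+Y'$. We use two facts.

First, let an $n\times m$ matrix $B$, with $m=O(n)$, have independent symmetric entries of variance at most $\sigma^2/n$ and modulus at most $\Lambda$. By Bandeira & van Handel (2016, Cor. 3.12), with probability at least $1-1/n$,

$$\|B\|\le C(\sigma+\Lambda\sqrt{\log n}).\tag{5}$$

In particular, $\|Y'\|$ and $\|H'\|$ are at most a constant $R$ with this probability.

Second, the law of $W$ is invariant under signed permutations of its rows and of its columns. Let $B$ be a polynomial in the dilations of $W$ and its entrywise truncations, possibly multiplied by the indicator of an invariant event. Then $\mathbb E B^\top B$, when finite, is diagonal and constant on each block. For every deterministic unit vector $x$,

$$\mathbb E\|Bx\|^2\le\mathbb E\|B\|_F^2/\min\{n,m\}.\tag{6}$$

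**Lemma A.1.** *For every fixed $j\ge1$, we have $\langle a_j,H'^ju\rangle\approx\ell_j\zeta$ and $\|H'^ju\|^2\approx N_j(\zeta^2)$.*

*Proof.* This is immediate for a growing signal, so let $\beta=0$ and $B=Y'^j$.

Expand $\mathbb EB_{ii}$ and $\mathbb EB_{ii}^2$ over closed walks from $i$. Only even edge multiplicities contribute. An edge of multiplicity $2h$ has weight at most $n^{-1-(h-1)/2}$. A connected graph with $e$ edges has at most $e$ vertices besides $i$. Hence everything except trees with all multiplicities two contributes $O(n^{-1/2})$. On such a tree, two closed walks are edge-disjoint, so their counts factor to leading order. The truncated variance of $w$ tends to one.

It follows that $\operatorname{Var}B_{ii}=O(n^{-1/2})$. For $j=2h$, the mean tends to $\mu_h$ on the row block and to a number $\tilde\mu_h$ on the column block. For odd $j$ the diagonal is zero. Splitting tree walks at their first return gives, for $M=\sum_h\mu_hz^h$ and $\tilde M=\sum_h\tilde\mu_hz^h$,

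$$M=1+cy,\qquad\tilde M=1+y,\qquad y:=zM\tilde M.\tag{7}$$

By sign invariance, the entries $B_{il}$ with $i<l$ are centered and uncorrelated. Their second moments are $O(1/n)$, by exchangeability and $\sum_l\mathbb EB_{il}^2=O(1)$. So the off-diagonal part of $\langle x,Bx'\rangle$ has second moment $O(1/n)$ for unit $x,x'$. The centered diagonal part has $L^1$ norm $O(n^{-1/4})$. Thus, up to $\approx$, we may replace $B$ by its limiting diagonal in any such form.

Now expand powers of $H'=Y'+\theta(ab^\top+ba^\top)$. In $\langle a_j,H'^ja\rangle$, the surviving terms have noise segments of even length, based alternately at $a$ and at $b$. The limits for $j=2h$ and $j=2h-1$ therefore have generating functions in $h$ equal to

$$\frac M{1-sy}=1+\frac{(s+c)y}{1-sy}\qquad\text{and}\qquad\frac{\theta y}{1-sy}.\tag{8}$$

From (7) we get $1-\lambda z=(1-sy)(1-py)/(M\tilde M)$, and hence $(1-\lambda z)M/(1-sy)=1-KzM$. This is recurrence (2), so the limits are $\ell_j$.

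Finally, write $u=\zeta a+\sqrt{1-\zeta^2}\,a^\perp$ with $a^\perp\in\mathbb R^n$ a unit vector orthogonal to $a$. The same expansion gives $\langle a^\perp,H'^{2j}a^\perp\rangle\approx\mu_j$, and all forms between $a^\perp$ and $a$ or $b$ are $\approx0$. ∎

By (8), $\nu_j>\mu_j>0$ for $j\ge1$. The $\nu_j$ are the moments of a compactly supported probability measure $\nu$ on $[0,\infty)$, the limiting spectral measure of $H'^2$ at $a$.

**Proof of Lemma 3.2(i).** We first show that, for continuous compactly supported $f$ and deterministic unit $x$,

$$\|f(H)x-f(H')x\|=o_P(1).\tag{9}$$

Since $\mathbb E\|Y-Y'\|_F^2=o(n)$, inequality (6) on the event $\|Y'\|\le R$ gives $\|(Y-Y')Y'^ix\|=o_P(1)$ for each $i$. Expanding the signal terms gives $\|(H-H')P(H')x\|=o_P(1)$ for each polynomial $P$.

Fix a nonreal $z$ and choose $P$ with $|(\xi-z)P(\xi)-1|\le\varepsilon$ on $[-R,R]$. Both $(H'-z)P(H')x$ and $(H-z)P(H')x$ are within $\varepsilon+o_P(1)$ of $x$. Hence

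$$\|(H-z)^{-1}x-(H'-z)^{-1}x\|\le2\varepsilon/|\operatorname{Im}z|+o_P(1).$$

The functions $(\xi-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, which proves (9).

Take a continuous compactly supported $\phi$ with $0\le\phi\le1$ and $\phi=1$ on $[-R,R]$. By (9),

$$\phi(H)a_j=a_j+o_P(1),\qquad\phi(H)H^ju=H'^ju+o_P(1).\tag{10}$$

Both claims now follow from Lemma A.1, the bound $\|H^ju\|\ge\|\phi(H)H^ju\|$, and the identity

$$\langle a_j,H^ju\rangle=\langle a_j,\phi(H)H^ju\rangle+\langle a_j-\phi(H)a_j,H^ju\rangle.\qquad∎$$

**Proof of Lemma 3.2(ii).** Obtain $W''$ from $W-W'$ by zeroing the entries of modulus above $n^{1/(4T)}$, and let $Y''$ be its dilation. By (4), Markov's inequality and a union bound, $W=W'+W''$ except with probability $O(n^{-\gamma})$. Moreover,

$$n\,\mathbb E(W''_{11})^{4T}\le n^{1+(4T-\alpha)/(4T)}\,\mathbb E|W_{11}|^\alpha=O(n^{-\gamma}).$$

The quantity $n\,\mathbb E(W''_{11})^2$ is $O(n^{-(\alpha-2)/4})$ if $\beta=0$, and at most $n^{-2\beta}$ otherwise. So $n\,\mathbb E(W''_{11})^{2h}$ is polynomially small for all $1\le h\le2T$.

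Write $|B|_r=(n^{-1}\mathbb E\operatorname{tr}|B|^r)^{1/r}$. A closed walk with $e$ distinct edges has at most $e+1$ vertices. Thus, for $j\le2T$, the quantity $|Y''|_{2j}^{2j}$ is at most a constant times a finite sum of nonempty products of the small quantities above. It is polynomially small. The same count gives $|Y'|_{2j}=O(1)$. Telescoping and Hölder's inequality yield

$$|(Y'+Y'')^j-Y'^j|_2\le j\,|Y''|_{2j}\,\big(|Y'|_{2j}+|Y''|_{2j}\big)^{j-1}.$$

By (6), $Y^jx\approx Y'^jx$ for $x\in\{a,b,u\}$ and $j\le2T$. Expanding the signal terms gives $H^ju\approx H'^ju$, and Lemma A.1 finishes the proof. ∎

## B Proofs for Section 4 (Convergence analysis)

The vector $u^{k-1}$ is independent of $W^k$. All one-step estimates therefore apply conditionally on the past.

### B.1 Proof of Proposition 4.1

Let $T<\infty$ and $q^k=\langle a,u^k\rangle^2$. Lemma 3.2(i) gives

$$q^k\le\Phi(q^{k-1})+o_P(1),\qquad\langle b,v^k\rangle^2\le\frac{q^{k-1}\ell_{2T-1}^2}{N_{2T-1}(q^{k-1})}+o_P(1).$$

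Both bounds are continuous and increasing in $q^{k-1}$, and the iterates of $\Phi$ from $1$ decrease to $q_T$. Applying the first bound over a large fixed number of preceding steps gives $q^{k-1},q^k\le q_T+o_P(1)$. The claim follows from (3).

Let $T=\infty$. By Lemma A.1 and (9), the spectral measure of $GG^\top$ at $a$ converges weakly in probability to $\nu$. So $\|G\|^2\ge\max\operatorname{supp}\nu-o_P(1)$, and consequently

$$\langle a,u\rangle^2\le\nu(\{\max\operatorname{supp}\nu\})+o_P(1).$$

Recurrence (2) says that $(\lambda-x)\,d\nu=K\,d\mu$. Here $\lambda\ge(1+\sqrt c)^2=\max\operatorname{supp}\mu$, and $\mu$ has no positive atom. Hence the only possible positive atom of $\nu$ is at $\lambda$.

At $z=1/\lambda$, the series $y$ equals the smaller root of $(1-sy)(1-py)=0$. Therefore

$$\int\frac{d\mu(x)}{\lambda-x}=zM=\frac y{1+y}=\frac1{1+\max\{s,p\}},$$

and the atom has mass $[s-p]_+/(s+1)$. Transposing gives the bound $[s-p]_+/(s+c)$ for $\langle b,v\rangle^2$. The product of the two bounds is $Q_\infty^2$. ∎

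### B.2 Proofs of Theorems 4.3(i) and 4.5(i)

**Lemma B.1.** *There is a constant $C_0$ such that $\mathbb P(|\langle x,H^{2T}u\rangle|\ge n^{-C_0})\to1$, uniformly over unit $x,u\in\mathbb R^n$.*

*Proof.* Choose $i\ne l$ so that the restrictions of both $x$ and $u$ to $\{i,l\}$ have norm at least $n^{-1/2}$. Condition on all entries except $w_{i1},w_{l1}$, and put $g=w_{i1}e_i+w_{l1}e_l$. The form is a polynomial in these two variables, with top-degree part

$$n^{-T(1+2\beta)}\|g\|^{2T-2}\langle x,g\rangle\langle u,g\rangle.$$

Its coefficient norm is therefore at least a constant times $n^{-T(1+2\beta)-1}$.

Since $w$ has no atoms, a nonzero polynomial vanishes at $(w_{i1},w_{l1})$ with probability zero. The polynomials $P$ of degree at most $2T$ and coefficient norm one form a compact set. Fatou's lemma along convergent subsequences then gives $\sup_P\mathbb P(|P|\le\varepsilon)\to0$ as $\varepsilon\to0$. Take $C_0=T(1+2\beta)+2$. ∎

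Now let $T<\infty$. Condition (4) holds in both theorems, after decreasing $\alpha$ if necessary. For a growing signal, set $q_T=1$ and $\Phi=1$ on $(0,1]$. If $q_T=0$, Appendix B.1 already gives $Z^k\to0$, so assume $q_T>0$. By a union bound, the estimates of Lemma 3.2(ii) hold to any fixed accuracy for $O(\log n)$ consecutive steps, with probability tending to one.

*A positive overlap persists.* Fix $0<\varepsilon<q_T/2$. The function $\Phi(q)-q$ is bounded below by a positive constant on $[q_T/4,\,q_T-\varepsilon]$, and $\Phi$ is nondecreasing. So a chain that reaches $q\ge q_T/4$ exceeds $q_T-\varepsilon$ within a bounded number of steps, and stays there for the rest of the window.

*A positive overlap is reached.* Let $\Pi$ be the product of the matrices $(G^kG^{k\top})^T$ applied at steps $k=1,\dots,L$, where $L=\lceil C_1\log n\rceil$. Choose constants

$$N_{2T}(q_T/4)<A_-<A_+<N_{2T}(q_T/2).$$

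An auxiliary chain that starts at $a$ and uses these same matrices keeps $q\ge q_T/2$. Hence $\|\Pi\|^2\ge\|\Pi a\|^2\ge A_+^L$.

A top right singular vector $x$ of $\Pi$ is independent of $G^0$. Lemma B.1 and the boundedness of $\|H_0^{2T}u^{-1}\|$ give $|\langle x,u^0\rangle|\ge n^{-C_0-1}$ with probability tending to one. Thus

$$\|\Pi u^0\|^2\ge n^{-2C_0-2}A_+^L.$$

If the actual chain kept $q<q_T/4$ throughout, we would also have $\|\Pi u^0\|^2\le A_-^L$. This is impossible for large $C_1$.

These estimates are uniform in the initialization. The Markov property therefore gives $q^{k-1}\ge q_T-o_P(1)$ whenever $k\ge(C_1+1)\log n$. With Appendix B.1, or trivially when $q_T=1$, we get $q^{k-1}\to q_T$. One more application of Lemma 3.2(ii) gives the stated limit of $Z^k$. Its two factors have the same sign, namely that of $\langle a,u^{k-1}\rangle$.

For $T=\infty$ and $\beta>\beta_\infty$, the largest entry of the rescaled noise is polynomially small with probability tending to one. Then (5) gives $\|W\|=o_P(1)$, and so $Z^k\to1$. ∎

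### B.3 Proofs of Theorems 4.3(ii) and 4.5(ii)

**Lemma B.2.** *Suppose Assumption 4.2 holds, $T<\infty$ and $0\le\beta<\beta_T$. For every $\delta>0$, we have $\|H^{2T}u\|\to\infty$ in probability, uniformly over unit $u$ with $|\langle a,u\rangle|\ge\delta$.*

*Proof.* Let $I=\{i:|u_i|\ge\delta/(2\sqrt n)\}$. Coordinates outside $I$ contribute at most $\delta/2$ to $|\langle a,u\rangle|$. By Cauchy–Schwarz,

$$(\delta/2)^4\le\Big(\sum_{i\in I}a_i^2\Big)^2\le|I|\sum_ia_i^4,$$

so $|I|$ is at least a constant times $n$.

Choose $\Lambda=n^\kappa$ with $\frac1{4T}<\kappa<\frac2\alpha-\frac12-\beta$. An entry of $W$ exceeds $\Lambda$ in modulus with probability much larger than $n^{-2}$. With probability tending to one, the rows in $I$ contain such an entry. Let $\xi=W_{il}$ be the first one in a fixed order, and condition on its position and on all other entries.

The coordinate $\langle e_i,H^{2T}u\rangle$ is a polynomial in $\xi$ of degree $2T$ with leading coefficient $u_i$. Write it as $u_i\prod_{r=1}^{2T}(\xi-z_r)$.

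The conditional law of $|\xi|/\Lambda$ converges to a Pareto law. That law is continuous, so the distribution functions converge uniformly. Hence the conditional probability that $|\xi-z|\le\Lambda/\log n$ tends to zero uniformly in $z\in\mathbb C$. With probability tending to one,

$$\|H^{2T}u\|\ge\frac\delta{2\sqrt n}\Big(\frac\Lambda{\log n}\Big)^{2T},$$

which diverges because $2T\kappa>1/2$. ∎

Let $T<\infty$ and $\zeta^k=\langle a,u^k\rangle$. By Lemmas B.2 and 3.2(i), $\zeta^{k+1}=o_P(1)$ on the event $|\zeta^k|\ge\delta$. As $\delta$ is arbitrary, $\zeta^k\zeta^{k+1}\to0$. This proves Theorem 4.5(ii).

For a fixed signal, Lemma 3.2(i) also gives $|\zeta^{k+1}|\le\nu_T\delta/\sqrt{\mu_{2T}}+o_P(1)$ on the event $|\zeta^k|<\delta$. So $\zeta^{k+1}\to0$ for every $k\ge-1$, which proves Theorem 4.3(ii).

For $T=\infty$ and $0\le\beta<\beta_\infty$, the largest entry of $W$ diverges, and so does $\|G\|$. The top left singular vector $u$ then satisfies $\phi(H)u=0$ with probability tending to one. By (10), $\langle a,u\rangle\to0$. ∎

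### B.4 Proof of Theorem 4.6

Let $\hat q_T$ be $q_T$ without the positive part, and put

$$t=s+2c,\qquad\hat q_\infty=\frac{s-p}{s+1},\qquad q^*=\frac{t-p}{t+1+p}.$$

We have $t>p$ exactly when $s>s_1$. Also $\nu_1=s+c$, $\nu_2=(s+c)(s+c+1)$ and $\nu_2-\mu_2=s(t+1)$. Substitution in (3) gives

$$\hat q_1=\frac{t-p}{t+1},\qquad Q_1^2=\frac{s\,[t-p]_+^2}{(s+c)\,t\,(t+1)},\tag{11}$$

which is the stated formula.

If $q_T>0$, then $\nu_T^2=N_{2T}(q_T)\le\lambda N_{2T-1}(q_T)$, because $\mu$ and $\nu$ are supported in $[0,\lambda]$. Using this in (3), and then transposing, gives

$$Q_T\le(s+1)[\hat q_T]_+/D,\qquad Q_T'\le(s+c)[\hat q_T']_+/D.\tag{12}$$

Here primes denote the transposed quantities. The first bound is an equality for $T=\infty$, and $Q'_\infty=Q_\infty$.

**Step 1: $\hat q_T\le q^*$ for $2\le T\le\infty$.** A direct calculation gives

$$\frac K{1-q^*}=s+c+1+\frac{cp}t>s+1=\frac K{1-\hat q_\infty},$$

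which settles $T=\infty$. For finite $T$, rewrite (7) and (8) as

$$\sum_j\nu_jz^j=\frac1{1-(s+c)z\tilde M},\qquad\tilde M=\frac1{1-zM},\qquad M=\frac1{1-cz\tilde M}.$$

This continued fraction shows that $\nu_j=\langle e_0,J^je_0\rangle$ for the symmetric tridiagonal matrix with

$$J_{00}=s+c,\quad J_{01}=\sqrt{s+c},\quad J_{ii}=1+c,\quad J_{i,i+1}=\sqrt c\qquad(i\ge1).$$

Let $g$ be the $T$-th power of $J$ applied to $e_0$. Then $g_0=\nu_T$ and $V:=\sum_{i\ge1}g_i^2=\nu_{2T}-\nu_T^2>0$. Recurrence (2) reads

$$\nu_{j+1}-(s+c)\nu_j=K(\nu_j-\mu_j).\tag{13}$$

The ratios $\nu_{j+1}/\nu_j$ are nondecreasing by Cauchy–Schwarz, so (13) shows that $\mu_j/\nu_j$ is nonincreasing. At $j=T$, it gives $\sqrt{s+c}\,g_1=K(\nu_T-\mu_T)$. Since $sK=s+c$, for $T\ge2$ we obtain

$$2\sqrt{s+c}\,g_0g_1=\frac{2s\,g_1^2}{1-\mu_T/\nu_T}\le Ag_1^2,\qquad A:=\frac{2\nu_2}{t+1}=2s+\frac{2c(c+1)}{t+1}.$$

Now use (13) at $j=2T$, together with $2\sqrt c\,g_ig_{i+1}\le(c/A)g_i^2+Ag_{i+1}^2$:

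$$\begin{aligned}K(\nu_{2T}-\mu_{2T})&=\langle g,Jg\rangle-(s+c)\|g\|^2\\&=(1-s)V+2\sqrt{s+c}\,g_0g_1+2\sqrt c\sum_{i\ge1}g_ig_{i+1}\\&\le(1-s+A+c/A)V.\end{aligned}$$

As $1-\hat q_T=V/(\nu_{2T}-\mu_{2T})$, this implies

$$\frac K{1-q^*}-\frac K{1-\hat q_T}\ge\frac{c\,\Psi}{t+1},$$

where

$$\Psi=s-1+\frac cs+\frac c{s(s+2c)}-\frac{(s+2c+1)^2}{2(s+c)(s+c+1)}.$$

At $c=1$,

$$\Psi=\frac{(s-1)^2(2s+3)}{2s(s+1)}\ge0.$$

It remains to check that $\Psi$ increases with $c$. Put $x_+=\frac{s+1}{s+c+1}$ and $x_-=\frac{s-1}{s+c}$. The last fraction in the definition of $\Psi$ has derivative $(x_+^2-x_-^2)/2$ in $c$. This is less than $1/s$, because $x_\pm<1$ and $0<x_+-x_-=(t+1)/\nu_2<1/s$. The other terms together have derivative at least $1/s$. Hence $\Psi\ge0$ for all $c\ge1$.

**Step 2: the other orientation.** Put $r=(s+1)/(s+c)$. Exchanging $M$ and $\tilde M$ in (8) gives $\mu'_j=\mu_j/c$ and $\nu_j'=r\nu_j$ for $j\ge1$. With $\Delta=(s+1)\nu_T^2-(s-p)\nu_{2T}-K\mu_{2T}$, substitution gives

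$$(s+1)\hat q_T=s-p+\frac\Delta{\nu_{2T}-\mu_{2T}},\qquad(s+c)\hat q'_T=s-p+\frac\Delta{\nu_{2T}-\mu_{2T}/(cr)}.$$

Since $cr\ge1$, the second quantity lies between $s-p=(s+1)\hat q_\infty$ and the first. By Step 1 and (12), both $Q_T$ and $Q_T'$ are at most $\bar Q:=(s+1)[q^*]_+/D$ for $2\le T\le\infty$.

If $t\le p$, then $\bar Q=0$. Otherwise (11) gives

$$\frac{Q_1^2}{\bar Q^2}=\frac{\big(1+\frac p{t+1}\big)^2}{1+\frac{2p}{t+1}}>1.$$

**Step 3: one iteration on the longer side.** Formula (11) and its transpose give $Q_1^2=s^2F(c)/D^2$ and $(Q_1')^2=s^2F(1)/D^2$, where

$$F(x)=\Big[1-\frac p{s+2x}\Big]_+^2\Big(1+\frac{2p}{s+1+c+x}\Big).$$

For $1\le x\le c$ with $F(x)>0$,

$$(\log F)'(x)=\frac{4p}{(s+2x)(s+2x-p)}-\frac{2p}{(s+1+c+x)(s+1+c+x+2p)}>0.$$

Thus $F(1)\le F(c)$, and the inequality is strict when $c>1$ and $s>s_1$. ∎
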